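# Limits of index-pinning algorithms for nonnegative polynomial optimization over unit spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** To maximize a nonnegative form of degree $d$ in $n$ variables over the unit sphere, the algorithms of Zhang, Zhou, Caccetta and Alqahtani select $\lfloor (d-1)/2\rfloor$ indices and treat all the others symmetrically. We study how far this approach can go. An algorithm is called $k$-pinned if, on every positive tensor, its output is invariant under all automorphisms that fix some $k$ indices. Its running time is unrestricted. For fixed $d\geqslant3$ and $0\leqslant k\leqslant (d-2)/2$, we prove that the best approximation bound of such an algorithm has order $n^{-(d-k-1)(d-k-2)/(2d-2)}$. For $d=3$ and $k=1$, it has order $n^{-1/8}$. For every fixed $k$, a power of $n$ must be lost. For the biquadratic problem with two blocks of size $n$, the known bound $n^{-1/2}$ has optimal order among algorithms that pin one index of the first block. These limits come from explicit tensors and need no complexity assumption.

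**Keywords** Nonnegative tensor, approximation bound, symmetry gap, entropy

**MSC** 90C26, 15A69, 68W25

## 1 Introduction

Write $[n]=\{1,\dots,n\}$ and fix $d\geqslant 3$. Throughout, $\mathscr A=(a_{i_1\cdots i_d})$ is a nonzero symmetric tensor of order $d$ and dimension $n$ with nonnegative entries. It determines the multilinear form and the polynomial

$$\mathscr A x^1\cdots x^d=\sum_{i_1,\dots,i_d\in[n]}a_{i_1\cdots i_d}x^1_{i_1}\cdots x^d_{i_d},\qquad F_{\mathscr A}(x)=\mathscr A x\cdots x .$$

Similarly, $\mathscr B=(b_{ijkl})$, with $i,j\in[n]$ and $k,l\in[m]$, is a nonzero nonnegative tensor that is symmetric in $i,j$ and in $k,l$. Its biquadratic form is $G_{\mathscr B}(x,y)=\sum b_{ijkl}x_ix_jy_ky_l$. We study the two problems of Zhang, Zhou, Caccetta and Alqahtani [14]:

$$\begin{aligned}
&\text{(P1)}\quad F_{\max}(\mathscr A)=\max\{F_{\mathscr A}(x):\ \|x\|=1\};\\
&\text{(P2)}\quad G_{\max}(\mathscr B)=\max\{G_{\mathscr B}(x,y):\ \|x\|=\|y\|=1\}.
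\end{aligned}$$

An algorithm has *approximation bound* $C$ if it always returns a feasible point whose value is at least $C$ times the optimum.

The algorithms in [14] enumerate a few indices, contract the tensor with the corresponding coordinate vectors and the vector of ones, compute eigenvectors, and finish with a local search. The following definition limits only the number of indices that are singled out.

**Definition 1.1** An *automorphism* of $\mathscr A$ is a permutation of the variables that preserves $F_{\mathscr A}$. For $W\subseteq[n]$, let $L(\mathscr A,W)$ be the space of vectors invariant under every automorphism that fixes each element of $W$. A vector is *$k$-pinned* if it belongs to $L(\mathscr A,W)$ for some $W$ with $|W|\leqslant k$. An algorithm for (P1) is *$k$-pinned* if its output is $k$-pinned whenever all entries of $\mathscr A$ are positive.

For (P2), an automorphism permutes the variables $x$ and the variables $y$ separately. Pinned pairs $(x,y)$ and pinned algorithms are then defined in the same way.

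The set $W$ may depend on the input in any manner, and the computation may take any amount of time. Let $F_k(\mathscr A)$ be the maximum of $F_{\mathscr A}$ over $k$-pinned unit vectors, and put

$$C_{d,k}(n)=\inf_{\mathscr A}\frac{F_k(\mathscr A)}{F_{\max}(\mathscr A)},\qquad \gamma(d,k)=\frac{(d-k-1)(d-k-2)}{2(d-1)}. \tag{1}$$

For matrices, the Perron–Frobenius theorem gives a maximizer that is invariant under all automorphisms. The quantity $C_{d,k}(n)$ measures how badly this fails for tensors.

For (P1), Zhou et al. [15] obtained the bound $n^{-(d-2)/2}$. In [14], the exponent was lowered to $(d-2)/4$ for even $d$ and to $(d-1)/4$ for odd $d$, and the bound $\min\{n,m\}^{-1/2}$ was proved for (P2). Bhattiprolu et al. [3] obtained the exponent $(d-2)/4$ for every $d$, which is the best polynomial-time guarantee that we know in the literature. They also showed that the degree-four sum-of-squares relaxation of a nonnegative quartic can have a gap of $n^{1/6}$, up to logarithms. The comparison of symmetric and unrestricted solutions follows the symmetry gap of Vondrák [11] in submodular maximization. Symmetries of hypergraph eigenvectors are discussed by Nikiforov [10].

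Our main result is that, for fixed $d$,

$$C_{d,k}(n)=\Theta\big(n^{-\gamma(d,k)}\big)\quad\text{for }0\leqslant k\leqslant \frac{d-2}{2},\qquad C_{3,1}(n)=\Theta\big(n^{-1/8}\big). \tag{2}$$

Thus, for even $d$ and the number of pinned indices used in [14], the exponent $(d-2)/4$ can be lowered to $d(d-2)/(8d-8)$ and no further. We also prove that the exponent is positive for every fixed $k$, and grows linearly in $d$ when $k=O(d)$. Section 2 gives the examples and Section 3 gives the algorithms. Table 1 lists the consequences for the numbers of pinned indices used in [14].

**Table 1** Approximation bounds, up to factors depending only on $d$

| problem | pinned indices | existing bounds | new bounds | limits for pinned algorithms |
|---|---|---|---|---|
| (P1), $d=3$ | $1$ | $n^{-1/2}$ [14], $n^{-1/4}$ [3] | $n^{-1/8}$ | $n^{-1/8}$ |
| (P1), $d$ even | $(d-2)/2$ | $n^{-(d-2)/4}$ [3,14] | $n^{-d(d-2)/(8d-8)}$ | $n^{-d(d-2)/(8d-8)}$ |
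| (P1), $d\geqslant5$ odd | $(d-1)/2$ | $n^{-(d-1)/4}$ [14], $n^{-(d-2)/4}$ [3] | $n^{-(d-1)/8}$ | $n^{-(d-3)/8}$ |
| (P2), $n=m$ | one, in $x$ | $n^{-1/2}$ [14] | unchanged | $n^{-1/2}$ |
| (P2), $n=m$ | one, in $x$ or $y$ | $n^{-1/2}$ [14] | $n^{-1/3}$ | $n^{-1/3}$ |

These limits are not hardness results for all polynomial-time algorithms. For instance, a method that starts from a generic random vector need not be pinned. Outside the cases in (2), we do not determine the exact exponent for (P1).

Our remaining notation is as follows. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\rho(M)$ is the spectral radius of a matrix $M$. Perron vectors are nonnegative unit vectors. Contracting $\mathscr A$ with $d-1$ or $d-2$ vectors gives a vector or a matrix, respectively. We often specify a symmetric tensor by its polynomial. The field with $q$ elements is $\mathbb F_q$, logarithms are natural, and $H$ is Shannon entropy. Constants implied in bounds on $C_{d,k}(n)$ depend only on $d$ and $k$.

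## 2 Limits of approximation for (P1) and (P2)

In this section we construct tensors on which every pinned point is far from optimal. Four lemmas come first.

**Lemma 2.1** *Let $|W|\leqslant k$, $L=L(\mathscr A,W)$, and $x^1,\dots,x^d\in L$.*

(a) *The space $L$ contains $e$, each $e_i$ with $i\in W$, the vector $\mathscr Ax^1\cdots x^{d-1}$, and the vector $(\varphi(x_i^1,\dots,x_i^d))_{i\in[n]}$ for every function $\varphi$. If the matrix $\mathscr Ax^1\cdots x^{d-2}$ has positive entries, then $L$ contains its Perron vector.*

(b) $|\mathscr Ax^1\cdots x^d|\leqslant F_k(\mathscr A)\|x^1\|\cdots\|x^d\|$.

*Proof* The operations in (a) commute with automorphisms. For the Perron vector, this follows from its uniqueness.

By Banach's theorem [1], a symmetric multilinear form on a Euclidean space attains its largest absolute value over unit vectors at equal arguments. Apply this to $L$. Since $L$ is closed under entrywise absolute values and $|F_{\mathscr A}(x)|\leqslant F_{\mathscr A}(|x|)$, we obtain (b). □

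Part (a) shows that Algorithms 2.2–2.4 and 3.1 of [14] are $\lfloor(d-1)/2\rfloor$-pinned. Indeed, let $W$ consist of the indices selected by the enumeration. The eigenvectors, the signed sums of [14, Lemma 2.4], all iterates of the shifted power method, and their limits lie in $L(\mathscr A,W)$. This holds for every shift and every way of breaking ties. By the same argument, Algorithms 2.1 and 3.2 of [14] are pinned at one index of $x$.

**Lemma 2.2** *No $k$-pinned algorithm for* (P1) *has an approximation bound larger than $C_{d,k}(n)$. Moreover, $C_{d,k}(n)$ is nonincreasing in $n$.*

*Proof* Adding $\varepsilon>0$ to every entry makes $\mathscr A$ positive and leaves its automorphisms unchanged. It changes $F_{\mathscr A}$ on the sphere by at most $\varepsilon n^{d/2}$. Letting $\varepsilon\to0$ proves the first claim.

For the second, add a variable that does not occur in $F_{\mathscr A}$. Every automorphism extends by fixing this variable. Hence a $k$-pinned unit vector restricts to a $k$-pinned vector of norm at most one, so $F_k$ does not increase, while $F_{\max}$ is unchanged. □

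Both arguments also apply to (P2).

**Lemma 2.3** [7] *Let $f_1,\dots,f_d$ be nonnegative functions of finitely many variables, each ranging over a finite set. Suppose that every variable is an argument of exactly two of the functions. Then $\sum f_1\cdots f_d\leqslant\|f_1\|\cdots\|f_d\|$, where the sum is over all assignments and $\|f_i\|$ is the Euclidean norm of $f_i$ over its own arguments.*

*Proof* Sum over one variable, apply the Cauchy–Schwarz inequality to the two functions containing it, and use induction on the number of variables. □

The Kronecker product $\mathscr A\otimes\mathscr A'$ of two tensors of order $d$ has index set $[n]\times[n']$ and entries $a_{i_1\cdots i_d}a'_{j_1\cdots j_d}$. The next lemma adapts the multiplicativity of the spectral norm of nonnegative tensors [16].

**Lemma 2.4** *We have*

$$F_k(\mathscr A\otimes\mathscr A')\leqslant F_k(\mathscr A)F_k(\mathscr A'),\qquad F_{\max}(\mathscr A\otimes\mathscr A')\geqslant F_{\max}(\mathscr A)F_{\max}(\mathscr A').$$

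*Proof* The product of two maximizers gives the second inequality.

For the first, let $x\in L(\mathscr A\otimes\mathscr A',W)$ be a unit vector with $|W|\leqslant k$. View $x$ as an array with rows $x_1,\dots,x_n$, and let $W_1,W_2$ be the two projections of $W$. A pair of automorphisms fixing $W_1$ and $W_2$ pointwise gives an automorphism of the product fixing $W$ pointwise. Therefore each row lies in $L(\mathscr A',W_2)$, and the unit vector $\xi=(\|x_i\|)_i$ lies in $L(\mathscr A,W_1)$. By Lemma 2.1(b),

$$F_{\mathscr A\otimes\mathscr A'}(x)=\sum a_{i_1\cdots i_d}\,\mathscr A'x_{i_1}\cdots x_{i_d}\leqslant F_k(\mathscr A')F_{\mathscr A}(\xi)\leqslant F_k(\mathscr A')F_k(\mathscr A).\qquad\square$$

We begin with (P2). Part (a) below shows that the bound of [14, Theorem 2.1] is within a factor of two of the best possible for one pinned index of $x$.

**Theorem 2.1** *In each of the following cases, there is a tensor $\mathscr B$ for which every feasible pair pinned at $k$ indices of $x$ has value less than $2\sqrt{k/n}\;G_{\max}(\mathscr B)$:*

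(a) *$k=1$ and $n=m=q^2+q+1$, where $q$ is a prime power;*

(b) *$k\geqslant1$, $n=kt^2$ and $m=\binom{n}{kt}$, where $t\geqslant2$ is an integer.*

*Proof* In case (a), let $\mathcal S$ be the family of lines of the projective plane over $\mathbb F_q$, and put $s=q+1$. In case (b), put $s=kt$ and let $\mathcal S$ consist of all $s$-subsets of $[n]$. Define

$$G_{\mathscr B}(x,y)=\sum_{S\in\mathcal S}y_S^2\Big(\sum_{i\in S}x_i\Big)^2 .$$

Then $G_{\max}(\mathscr B)=s$.

In both cases, $\mathcal S$ is preserved by a $(k+1)$-transitive permutation group of $[n]$. So, for a pinned pair, $x$ is constant outside a set $W$ of size $k$. With $j=|S\cap W|$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{i\in S}x_i\Big)^2\leqslant j+\frac{(s-j)^2}{n-k}.$$

The right side is convex in $j\in[0,k]$. Its endpoint values are $(q+1)/q$ and $1+q/(q+1)$ in case (a), and $kt^2/(t^2-1)$ and $k+k(t-1)/(t+1)$ in case (b). All are less than $2k$. Thus $G_{\mathscr B}(x,y)<2k$, and the result follows from $s\geqslant\sqrt{kn}$. □

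Next we treat (P1) with $d=3$. The example uses lines whose directions lie on a twisted cubic, in the manner of Wenger's graphs [12].

**Theorem 2.2** $C_{3,1}(n)=O(n^{-1/8})$.

*Proof* Let $q\geqslant5$ be prime. Index the variables by the $q^4$ binary cubic forms

$$f=aX^3+bX^2Y+cXY^2+hY^3$$

over $\mathbb F_q$. By a *line* we mean a set $\{f+t\ell^3:t\in\mathbb F_q\}$, where $\ell$ is a nonzero linear form. There are $q+1$ directions, so each point lies on $q+1$ lines. Define

$$F_{\mathscr A}(x)=\sum_{\text{lines }D}\Big(\sum_{f\in D}x_f\Big)^3 .$$

The normalized indicator of one line shows that $F_{\max}(\mathscr A)\geqslant q^{3/2}$.

Translations are automorphisms, so in bounding $F_1(\mathscr A)$ we may take $W=\{0\}$. The maps $f\mapsto t\,(f\circ g)$, with $t\ne0$ and $g\in GL_2(\mathbb F_q)$, form a group of automorphisms fixing $0$. Its orbits are:

- $\Omega_0=\{0\}$;
- the set $\Omega_1$ of nonzero forms with a triple root, of size $q^2-1$;
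- the set $\Omega_2$ of forms with a double root and a simple root, of size $q^3-q$;
- orbits of square-free forms.

An element of $PGL_2(\mathbb F_q)$ that preserves a square-free form up to a scalar is determined by how it permutes the three roots over the algebraic closure. Hence every square-free orbit has at least $(q-1)(q^3-q)/6$ elements. In particular, the number of orbits is bounded independently of $q$.

We claim that every orbit $\Omega$ satisfies

$$T(\Omega):=\sum_D|D\cap\Omega|^3=O\big(q|\Omega|^{3/2}\big). \tag{3}$$

Note that $\sum_D|D\cap\Omega|=(q+1)|\Omega|$. This proves (3) for $\Omega_0$. It also gives $T(\Omega)\leqslant q^2(q+1)|\Omega|$, which proves (3) for the square-free orbits.

On $\Omega_1\cup\Omega_2$, the discriminant

$$\Delta=b^2c^2-4ac^3-4b^3h+18abch-27a^2h^2$$

vanishes. Along a line of direction $X^3$, only $a$ varies. As a polynomial in $a$, $\Delta$ has degree at most two, and it is identically zero only if $h=c=0$. So such a line meets $\Omega_1\cup\Omega_2$ in at most two points, unless it is one of the $q$ lines $\{X^2(aX+bY):a\in\mathbb F_q\}$. Of these, only the line with $b=0$ meets $\Omega_1$. The same counts hold in every direction. Consequently,

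$$T(\Omega_1)\leqslant(q+1)(4|\Omega_1|+q^3)=O(q^4),\qquad T(\Omega_2)\leqslant(q+1)(4|\Omega_2|+q^4)=O(q^5),$$

which completes the proof of (3).

A unit vector $x\in L(\mathscr A,\{0\})$ is constant on each orbit $\Omega$, with absolute value at most $|\Omega|^{-1/2}$ there. By Minkowski's inequality and (3),

$$F_{\mathscr A}(x)\leqslant\Big(\sum_\Omega|\Omega|^{-1/2}T(\Omega)^{1/3}\Big)^3=O(q).$$

Hence $C_{3,1}(q^4)=O(q^{-1/2})$. Lemma 2.2 and Bertrand's postulate extend this to all $n$. □

We now give the main construction. It uses a linear code on the edges of a complete graph; codes of this kind are studied in [13] for erasure correction.

**Theorem 2.3** *Let $0\leqslant k\leqslant d-2$, let $q\geqslant d$ be prime, and let $n=dq^{d-1}$. Then*

$$C_{d,k}(n)\leqslant(n/d)^{-\gamma(d,k)}.$$

*Consequently, $C_{d,k}(n)=O(n^{-\gamma(d,k)})$ for all $n$.*

*Proof* Put $s=d-k-1$. Let $P$ be an $s\times d$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes, so that any $s$ of its columns are independent. Set

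$$\mathcal C=\{Z\in\mathbb F_q^{d\times d}:\ Z^{\mathrm T}=-Z,\ PZP^{\mathrm T}=0\}.$$

Since $q$ is odd, these matrices have zero diagonal. Index the variables by the $n$ pairs $(i,z)$ with $i\in[d]$, $z\in\mathbb F_q^d$ and $z_i=0$. Writing $Z_i$ for the $i$th row of $Z$, define

$$F_{\mathscr A}(x)=\sum_{Z\in\mathcal C}\ \prod_{i=1}^d x(i,Z_i). \tag{4}$$

The term $Z=0$ shows that $F_{\max}(\mathscr A)\geqslant d^{-d/2}$. For every $N\in\mathcal C$, the translation $(i,z)\mapsto(i,z+N_i)$ is an automorphism.

Let $x\in L(\mathscr A,W)$ be a unit vector with $|W|\leqslant k$. We may assume $x\geqslant0$. Choose a set $J\subseteq[d]$ of size $k$ containing the first component of every element of $W$. Put $I=[d]\setminus J$, so that $|I|=s+1$. Let $\mathcal N$ consist of the matrices in $\mathcal C$ supported on $I\times I$. Translations by $\mathcal N$ fix $W$ pointwise, and therefore fix $x$.

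We need two properties of $\mathcal N$. First, the submatrix of $P$ with columns in $I$ has a right inverse. Hence $N\mapsto PNP^{\mathrm T}$ maps the skew-symmetric matrices supported on $I\times I$ onto all skew-symmetric $s\times s$ matrices. It follows that

$$|\mathcal N|=q^{\binom{s+1}2-\binom s2}=q^s. \tag{5}$$

Second, there is a vector $c$ with $Pc=0$ whose support is exactly $I$. For $i\in I$ and any $u$ supported on $I\setminus\{i\}$, the matrix

$$c_i^{-1}\big(cu^{\mathrm T}-uc^{\mathrm T}\big)$$

lies in $\mathcal N$ and has $i$th row $u^{\mathrm T}$. Thus, for $i\in I$, the value $x(i,z)$ does not depend on the $s$ entries $z_j$ with $j\in I\setminus\{i\}$. We can therefore write

$$x(i,z)=q^{-s/2}f_i\big((z_j)_{j\in J}\big),\qquad\|f_i\|=\|x(i,\cdot)\|\qquad(i\in I). \tag{6}$$

For $i\in J$, put $f_i=x(i,\cdot)$. Then $\sum_i\|f_i\|^2=1$.

By (6), a term of (4) depends only on the entries $Z_{ij}$ with $i<j$ and $\{i,j\}\cap J\ne\emptyset$. Two members of $\mathcal C$ that agree on these entries differ by a member of $\mathcal N$. By (5), each assignment of these entries therefore occurs at most $q^s$ times. Moreover, each such entry $Z_{ij}$ is, up to sign, an argument of exactly two functions, namely $f_i$ and $f_j$. Lemma 2.3 and the arithmetic–geometric mean inequality give

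$$F_{\mathscr A}(x)\leqslant q^s\,q^{-s(s+1)/2}\prod_{i=1}^d\|f_i\|\leqslant q^{-s(s-1)/2}\,d^{-d/2}.$$

Since $q^{s(s-1)/2}=(n/d)^{\gamma(d,k)}$, the first claim follows. The second follows from Lemma 2.2 and Bertrand's postulate. □

This example gives no gap when $k\geqslant d-2$. For arbitrary $k$, we combine Nesterov's cubic form of a graph [9] with Kronecker powers. Such powers are used in [8] to amplify sum-of-squares gaps for the $2\to4$ norm.

**Theorem 2.4** *There is an absolute constant $c>0$ such that, for all fixed $d\geqslant3$ and $k\geqslant0$,*

$$C_{d,k}(n)=O(n^{-\beta}),\qquad\beta=\frac{c\,d^2}{(d+k)\log(2+k/d)}.$$

*Proof* Put $r=\lfloor d/3\rfloor$, $t=\lfloor2k/r\rfloor+1$ and $M=24t$. For cells $u,v$ of an $M\times M$ board, write $u\sim v$ if they share neither a row nor a column. Consider the cubic form

$$F_{\mathscr A_0}(x,y)=\sum_{u\sim v}x_ux_vy_{uv},$$

where the sum is over ordered pairs. It has at most $M^4$ variables.

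For a unit vector $(x,y)$ with $x\ne0$, let $p_u=x_u^2/\|x\|^2$ and $Q(p)=\sum_{u\sim v}p_up_v$. Then

$$F_{\mathscr A_0}(x,y)\leqslant\|x\|^2\|y\|\sqrt{Q(p)}\leqslant2\cdot3^{-3/2}\sqrt{Q(p)},$$

and equality can be attained throughout for every distribution $p$. The uniform distribution on the diagonal has $Q(p)=1-1/(24t)$.

Suppose now that $(x,y)$ is $t$-pinned. Choose $2t$ rows and $2t$ columns that include those of all cells occurring in the pinned variables. They divide the board into four rectangles, of masses $\alpha_1,\dots,\alpha_4$ under $p$. Three rectangles have only $2t$ rows or only $2t$ columns. The fourth is a square of side $22t$. On it $p$ is constant, because its rows and its columns can be permuted freely.

The number $1-Q(p)$ is the probability that two independent samples from $p$ share a row or a column. Counting only pairs that lie in the same rectangle, we get

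$$1-Q(p)\geqslant\frac{\alpha_1^2+\alpha_2^2+\alpha_3^2}{2t}+\frac{44t-1}{(22t)^2}\,\alpha_4^2\geqslant\frac{\alpha_1^2+\alpha_2^2+\alpha_3^2}{2t}+\frac{\alpha_4^2}{12t}\geqslant\frac1{18t}.$$

The last step is the Cauchy–Schwarz inequality. Hence

$$\frac{F_t(\mathscr A_0)}{F_{\max}(\mathscr A_0)}\leqslant\Big(\frac{1-1/(18t)}{1-1/(24t)}\Big)^{1/2}\leqslant\exp\Big(-\frac1{144t}\Big).$$

By Lemma 2.4, the corresponding ratio for the $N$th Kronecker power $\mathscr A_1$ of $\mathscr A_0$ is at most $\eta=\exp(-N/(144t))$.

Take $r$ disjoint blocks of variables $x^1,\dots,x^r$ and one more variable $z$, and set

$$F_{\mathscr A}=z^{d-3r}\prod_{l=1}^rF_{\mathscr A_1}(x^l).$$

In a $k$-pinned unit vector, each block is pinned, with respect to $\mathscr A_1$, at the indices of $W$ that it contains. Since $t>2k/r$, at least $r/2$ blocks contain at most $t$ such indices. The value of the vector is therefore at most

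$$\eta^{r/2}F_{\max}(\mathscr A_1)^r\,|z|^{d-3r}\prod_{l=1}^r\|x^l\|^3\leqslant\eta^{r/2}F_{\max}(\mathscr A).$$

The dimension is at most $rM^{4N}+1$. Taking $N$ as large as $n$ allows and using Lemma 2.2, we obtain $C_{d,k}(n)=O(n^{-\beta'})$ with

$$\beta'=\frac{r}{1152\,t\log(24t)}.$$

The theorem follows from $r\geqslant d/5$ and $t\leqslant1+10k/d$. □

## 3 Improved algorithms for (P1) and (P2)

In this section we give pinned algorithms that attain the bounds in (2). Eigenvectors and solutions of concave maximization problems are treated as exact.

The first lemma removes the factor $d!\,d^{-d}$ from [14, Lemma 2.4].

**Lemma 3.1** *For nonnegative unit vectors $x^1,\dots,x^d$, define the unit vector $\overline x=R(x^1,\dots,x^d)$ by*

$$\overline x_i=\Big(\frac1d\sum_{l=1}^d(x_i^l)^2\Big)^{1/2}.$$

*Then $F_{\mathscr A}(\overline x)\geqslant\mathscr Ax^1\cdots x^d$.*

*Proof* Carlen, Lieb and Loss [5] proved that the permanent of a real $d\times d$ matrix is at most $d!\,d^{-d/2}$ times the product of the Euclidean norms of its columns. Since $\mathscr A$ is symmetric and nonnegative,

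$$\mathscr Ax^1\cdots x^d=\sum a_{i_1\cdots i_d}\frac{\operatorname{per}(x^l_{i_j})_{l,j}}{d!}\leqslant\sum a_{i_1\cdots i_d}\,\overline x_{i_1}\cdots\overline x_{i_d}.\qquad\square$$

We will use Gibbs' inequality: if $g\geqslant0$ is a function on a finite set and $X$ is a random element with $g(X)>0$, then

$$\log\sum_i g(i)\geqslant\mathbb E\log g(X)+H(X). \tag{7}$$

Let $\mathcal P$ be the polytope of distributions of $(X_1,\dots,X_d)\in[n]^d$ that are invariant under reordering and are supported on the positive entries of $\mathscr A$. The next lemma is an instance of the entropy duality for Brascamp–Lieb inequalities [4].

**Lemma 3.2** *There is a distribution $\mu\in\mathcal P$ under which*

$$\log F_{\max}(\mathscr A)=\mathbb E\log a_{X_1\cdots X_d}+H(X_1,\dots,X_d)-\frac d2H(X_1).$$

*Proof* Let $x\geqslant0$ solve (P1), and set $\mu(i_1,\dots,i_d)=a_{i_1\cdots i_d}x_{i_1}\cdots x_{i_d}/F_{\max}(\mathscr A)$. The Lagrange condition says that the contraction of $\mathscr A$ with $d-1$ copies of $x$ equals $F_{\max}(\mathscr A)x$. Hence each $X_l$ has distribution $(x_i^2)_i$. Taking the expectation of $\log\mu$ gives the identity. □

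We start with $d=3$. Algorithm 2.3 of [14] examines the $n$ matrices $\mathscr Ae_j$. We add $n+1$ further matrices. The vectors $z^j$ below are weighted neighbourhoods of single indices, in the spirit of algorithms for dense subgraphs [6].

**Algorithm 3.1**

**Step 0** The input is a tensor $\mathscr A$ of order three.

**Step 1** Split the symmetric matrix $\mathscr Ae$ into irreducible diagonal blocks, counting each zero row as a block of size one. Concatenate their Perron vectors to obtain $y>0$.

**Step 2** For each $j$ with $r^j:=\mathscr Ae_jy\ne0$, let $z^j$ be the unit vector proportional to $\big((r_i^j)^{1/2}\big)_i$.

**Step 3** Among the vectors $e/\sqrt n$, $e_j$ and $z^j$, choose $v$ maximizing $\rho(\mathscr Av)$. Let $w$ be a Perron vector of $\mathscr Av$, and return $R(v,w,w)$.

**Theorem 3.1** *Algorithm* 3.1 *is $1$-pinned and has approximation bound $n^{-1/8}$ for* (P1) *with $d=3$.*

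*Proof* The algorithm is $1$-pinned by Lemma 2.1(a). Let $\Lambda=\log\rho(\mathscr Av)$ for the chosen $v$, and let $\lambda=\log F_{\max}(\mathscr A)$. By Lemma 3.1, the output has value at least $\exp\Lambda$.

Draw $(X,Y,Z)$ from the distribution $\mu$ of Lemma 3.2, and put

$$\tau=\mathbb E\log a_{XYZ},\qquad h_0=H(X),\qquad h_1=H(Y\mid X),\qquad h_2=H(Z\mid X,Y),$$

$$\theta=h_1-\frac{h_0}2,\qquad\kappa=-2\,\mathbb E\log z_X^Y .$$

Here $\kappa$ is finite because $r^Y_X\geqslant a_{XYZ}\,y_Z>0$. Lemma 3.2 reads $\lambda=\tau+h_2+\theta$.

Suppose that $U$ is a further random variable for which $(U,Y)$ and $(U,Z)$ have the same distribution. Suppose also that $v^u$ are candidates from Step 3 with $v_X^U>0$. For each value $u$, let $w_j^u=\Pr(Y=j\mid U=u)^{1/2}$. Then $\exp\Lambda\geqslant\mathscr Av^uw^uw^u$. Applying (7) conditionally on $U=u$ and averaging, we obtain

$$\Lambda\geqslant\tau+\mathbb E\log v_X^U+H(X,Z\mid Y,U). \tag{8}$$

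First take $U=X$ and $v^u=e_u$. Then (8) becomes

$$\Lambda\geqslant\tau+h_2=\lambda-\theta. \tag{9}$$

Next, let $U$ be conditionally independent of $(Y,Z)$ given $X$, with $(X,U)$ distributed as $(X,Y)$. Take $v^u=z^u$. Since

$$H(X,Z\mid Y,U)=h_0+2h_1+h_2-H(Y,U)\geqslant h_2+2\theta,$$

inequality (8) gives

$$\Lambda\geqslant\lambda+\theta-\frac\kappa2. \tag{10}$$

Finally, put $\rho_0=\rho(\mathscr Ae)$. By Step 1, $\sum_ir_i^j=((\mathscr Ae)y)_j\leqslant\rho_0y_j$, so $(z_i^j)^2\geqslant r_i^j/(\rho_0y_j)$. Applying (7) to $r_i^j=\sum_la_{ijl}y_l$, conditionally on $(X,Y)$, gives

$$-\kappa\geqslant\mathbb E\log r_X^Y-\log\rho_0-\mathbb E\log y_Y\geqslant\tau+h_2+\mathbb E\log y_Z-\log\rho_0-\mathbb E\log y_Y.$$

The two terms involving $y$ cancel. As $e/\sqrt n$ is a candidate,

$$\Lambda\geqslant\log\rho_0-\frac12\log n\geqslant\lambda-\theta+\kappa-\frac12\log n. \tag{11}$$

Adding (9), (11) and twice (10) yields $4\Lambda\geqslant4\lambda-\frac12\log n$. □

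For general $d$, we condition a distribution on a few indices and take square roots of its marginals. Barak, Kelner and Steurer [2] used this kind of rounding to obtain additive guarantees for nonnegative forms.

For $\nu\in\mathcal P$, let

$$u_j(\nu)=\mathbb E\log a_{X_1\cdots X_d}+H(X_{j+1},\dots,X_d\mid X_1,\dots,X_j),$$

where $(X_1,\dots,X_d)$ has distribution $\nu$. Each $u_j$ is concave, because conditional entropy is concave in the joint distribution.

**Algorithm 3.2**

**Step 0** The input is $\mathscr A$ and an integer $k$ with $0\leqslant k\leqslant(d-1)/2$. Set $u=u_{k+1}$ if $d\geqslant2k+2$, and $u=(u_k+u_{k+1})/2$ if $d=2k+1$.

**Step 1** Find $\nu$ maximizing $u$ over $\mathcal P$. If there are several maximizers, take the one of largest entropy.

**Step 2** For each $0\leqslant j\leqslant k$ and each $w\in[n]^j$ of positive probability, set

$$z_i^w=\nu\big(X_{j+1}=i\mid(X_1,\dots,X_j)=w\big)^{1/2},\qquad i\in[n].$$

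**Step 3** Choose $j$ and $w$ maximizing $\mathscr Ae_{w_1}\cdots e_{w_j}z^w\cdots z^w$, where $z^w$ occurs $d-j$ times. Return $R(e_{w_1},\dots,e_{w_j},z^w,\dots,z^w)$.

**Theorem 3.2** *The output of Algorithm* 3.2 *is $k$-pinned for every nonnegative input. Its approximation bound for* (P1) *is $n^{-\gamma(d,k)}$ if $d\geqslant2k+2$, and $n^{-(d-1)/8}$ if $d=2k+1$.*

*Proof* The maximizers of $u$ form a compact convex set, and entropy is strictly concave. So $\nu$ is unique, and hence invariant under all automorphisms. It follows that $z^w\in L(\mathscr A,\{w_1,\dots,w_j\})$. The output lies in the same space by Lemma 2.1(a).

For every distribution in $\mathcal P$, we have $H(X_1,\dots,X_j)\leqslant jH(X_1)$. With either definition of $u$, Lemma 3.2 therefore gives

$$\log F_{\max}(\mathscr A)\leqslant u(\mu)\leqslant u(\nu). \tag{12}$$

From now on, all entropies refer to $\nu$. Let $\Lambda$ be the logarithm of the maximum in Step 3. By Lemma 3.1, the output has value at least $\exp\Lambda$. Put $\delta_j=u_j(\nu)-\Lambda$, so that

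$$\delta_j-\delta_{j+1}=H(X_{j+1}\mid X_1,\dots,X_j).$$

Given $(X_1,\dots,X_j)=w$, each of the other $d-j$ indices has distribution $((z_i^w)^2)_i$. Apply (7) to the expression in Step 3 with the conditional distribution of these indices, and average over $w$. This gives

$$\delta_j\leqslant\frac{d-j}2(\delta_j-\delta_{j+1}),\qquad0\leqslant j\leqslant k. \tag{13}$$

The case $j=0$ shows that $\delta_0\leqslant\frac d2H(X_1)\leqslant\frac d2\log n$. Rearranging (13), we get

$$\delta_{j+1}\leqslant\frac{d-j-2}{d-j}\,\delta_j,$$

where the factor is nonnegative because $k\leqslant d-2$. By induction,

$$\delta_j\leqslant\frac{(d-j)(d-j-1)}{2(d-1)}\log n,\qquad0\leqslant j\leqslant k+1.$$

If $d\geqslant2k+2$, then $u(\nu)-\Lambda=\delta_{k+1}\leqslant\gamma(d,k)\log n$. If $d=2k+1$, then

$$u(\nu)-\Lambda=\frac{\delta_k+\delta_{k+1}}2\leqslant\frac k4\log n=\frac{d-1}8\log n.$$

In both cases, (12) completes the proof. □

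Step 1 is a concave maximization problem in at most $n^d$ variables. For fixed $d$, it can be solved to additive accuracy $\varepsilon$ in polynomial time. The proof of the bound uses the optimality of $\nu$ only in (12), so such an error multiplies the bound by $\exp(-\varepsilon)$.

Theorems 2.2, 2.3, 3.1 and 3.2 together prove (2) and the rows of Table 1 for (P1). We close with (P2). In contrast with Theorem 2.1, the exponent $1/2$ can be improved once the pinned index may belong to either block.

**Theorem 3.3** *For* (P2) *with $n=m$, the best approximation bound of an algorithm that pins one index, chosen from either $x$ or $y$, is $\Theta(n^{-1/3})$.*

*Proof* Regard $G_{\mathscr B}$ as a quartic form in $2n$ variables. Its maximum on the unit sphere is $G_{\max}(\mathscr B)/4$. Algorithm 3.2 with $d=4$ and $k=1$ returns a unit vector $(x,y)$ of value at least $(2n)^{-1/3}G_{\max}(\mathscr B)/4$. Normalizing $x$ and $y$ separately multiplies this value by at least $4$. Every automorphism of $\mathscr B$ preserves the quartic form, so the resulting pair is pinned at one index.

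Conversely, take $\mathscr B=\mathscr A$, where $\mathscr A$ is the tensor of Theorem 2.3 with $d=4$ and $k=1$, padded to dimension $n$. Each automorphism of $\mathscr A$, applied to both blocks, is an automorphism of $\mathscr B$. Thus a feasible pair pinned at one index satisfies $x,y\in L(\mathscr A,\{i\})$ for some $i$. By Lemma 2.1(b) and the inequality $F_{\max}(\mathscr A)\leqslant G_{\max}(\mathscr B)$,

$$G_{\mathscr B}(x,y)\leqslant F_1(\mathscr A)\leqslant O(n^{-1/3})\,G_{\max}(\mathscr B).$$

The perturbation in the proof of Lemma 2.2 turns this into a positive instance. □
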